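\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\usepackage[capitalise]{cleveref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\relu}{relu}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1 \rVert}
\newcommand{\ip}[2]{\langle #1, #2 \rangle}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}

\title{The Random Subset Product Problem:\\ Lottery Tickets by Deleting Near-Identity Layers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lueker's theorem on the \emph{Random Subset Sum Problem} says that $\mathcal{O}(\log(1/\eps))$ random numbers have subset sums within $\eps$ of every point of an interval.
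We prove a counterpart in which numbers become maps and addition becomes composition.
For $D \ge 3$, take $\mathcal{O}(D^2\log(1/\eps))$ independent Gaussian perturbations of the $D \times D$ identity, with standard deviation a small constant times $D^{-3/2}$.
With probability $1-\eps$, their ordered subproducts approximate every matrix of norm at most $1$ and non-negative determinant.
This sample size is of optimal order, and it is not attained by perturbations of larger order, up to $D^{-1/2}$.

The same argument gives a strong lottery ticket theorem in which only entire layers are deleted.
Consider a Gaussian residual ReLU network of width $2d+1$ and depth $\mathcal{O}(Ld^2\log(dL/\eps))$, whose branches are scaled by a small constant times $1/d$, and whose input is scaled down polynomially and given a constant coordinate.
With probability $1-\eps$, it contains an $\eps$-approximation of every norm-bounded ReLU network of width $d$ and depth $L$.
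This depth is of optimal order when $d \ge 6$, $L \ge 2$ and $\eps \le (dL)^{-6}$.
\end{abstract}

\section{Introduction}\label{sec:intro}

In the \emph{Random Subset Sum Problem (RSSP)}, one draws independent numbers $X_1, \dots, X_n$ and asks which targets lie within $\eps$ of a sum $\sum_{i \in S} X_i$ with $S \subseteq [n]$.
For uniform variables over $[-1,1]$, the work \cite{Lue98} shows that $n = \mathcal{O}(\log(1/\eps))$ suffices to reach all of $[-1,1]$ with probability $1-\eps$.
As there are only $2^n$ subsets, a random sample is as economical as a designed one, up to a constant factor.

Much of the current interest in this fact comes from the Strong Lottery Ticket Hypothesis, according to which a large random neural network can be turned into any smaller one by pruning alone \cite{MYSS20}.
When single weights may be removed, a logarithmic overhead suffices \cite{PRNVP20, OHR20}, including for residual architectures \cite{Bur22}.
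Removing larger units is more useful in practice and harder to analyse.
It calls for multidimensional versions of the RSSP \cite{BDHT22, Bec22}, and the resulting theorem for structured pruning in \cite{dCdAN23} has polynomial overhead.
In two-layer ReLU networks, pruning whole neurons provably needs width polynomial in $1/\eps$ \cite{FGMN26}.

The largest unit one can remove is a layer, and residual networks are known empirically to tolerate this operation \cite{VWB16, FGJ20}.
Here the RSSP no longer applies, since the layers we keep are composed rather than added.
We call the resulting question the \emph{Random Subset Product Problem}: given independent random maps $F_1, \dots, F_n$, which targets are close to
$$
    F_S = F_{i_m} \circ \dots \circ F_{i_1} \qquad \text{for some } S = \{i_1 < \dots < i_m\} \subseteq [n]\,?
$$
Our first result answers it for matrices.
Throughout, $\norm{\cdot}$ is the Euclidean or operator norm, $\norm{\cdot}_F$ is the Frobenius norm, and a \emph{Gaussian matrix} has independent standard normal entries.

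\begin{theorem}\label{thm:product}
    There exist universal constants $\theta_0, C > 0$ with the following property.
    Let $D \ge 3$, $\theta \in (0, \theta_0]$, $\eps \in (0, 1/3)$, and $F_i = I + \theta D^{-3/2} V_i$, where the $V_i$ are independent $D \times D$ Gaussian matrices.
    If
    $$
        n \ge C\, \frac{\log(1/\theta)}{\theta}\, D^2 \log\frac{1}{\eps},
    $$
    then, with probability at least $1 - \eps$, for all $T \in \R^{D \times D}$ with $\norm{T} \le 1$ and $\det T \ge 0$ there exists $S \subseteq [n]$ for which $\norm{F_S - T} \le \eps$.
\end{theorem}

Our second result concerns non-linear maps.
A \emph{ReLU layer} on $\R^D$ is the residual block
\begin{equation}\label{eq:layer}
    F(x) = x + \frac{\theta}{D} \cdot \frac{V}{\sqrt{4D}} \relu\Bigl(\frac{W x}{\sqrt{D}}\Bigr),
\end{equation}
where $V \in \R^{D \times 4D}$ and $W \in \R^{4D \times D}$ are independent Gaussian matrices.
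This is the usual fan-in initialisation, with the branch multiplied by $\theta/D$.
The targets form the class $\mathcal{F}_{d,L}$ of functions $f \colon \R^d \to \R^d$ given by
$$
    a_0 = x, \qquad a_l = \relu(A_l a_{l-1} + b_l) \quad (1 \le l < L), \qquad f(x) = a_L = A_L a_{L-1} + b_L,
$$
with $A_l \in \R^{d \times d}$, $\norm{A_l} \le 1$ and $\norm{b_l} \le 1$.

\begin{theorem}\label{thm:layers}
    There exist universal constants $\theta_0, C, C' > 0$ with the following property.
    Let $d, L \ge 1$, $\theta \in (0, \theta_0]$, $\eps \in (0, 1/3)$, and $\rho = \bigl(\theta / (dL\log(1/\eps))\bigr)^{C'}$.
    Let $F_1, \dots, F_n$ be independent ReLU layers on $\R^{2d+1} = \R \times \R^d \times \R^d$.
    If
    $$
        n \ge C\, \frac{\log(1/\theta)}{\theta}\, L d^2 \log\frac{dL}{\theta\eps},
    $$
    then, with probability at least $1 - \eps$, for all $f \in \mathcal{F}_{d,L}$ there exists $S \subseteq [n]$ for which
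    $$
        \sup_{\norm{x} \le 1} \norm{F_S(1, \rho x, 0) - (1, \rho f(x), 0)} \le \rho\eps.
    $$
\end{theorem}

That is, dividing the middle coordinates of the output by $\rho$ gives $f(x)$ up to error $\eps$.
No weight is trained or masked, and the encoding does not depend on the target.
The choice $\theta = (2d+1)/\sqrt{n}$ shows that the common branch multiplier $1/\sqrt{n}$ also works, at depth $\mathcal{O}(L^2d^2\log^4(dL/\eps))$.
For constant $\theta$, both theorems have matching lower bounds, and the scale $D^{-3/2}$ is a real threshold.

\begin{theorem}\label{thm:lower}
    There exists a universal constant $c > 0$ for which the following hold.
    \begin{enumerate}
        \item[(a)] Let $D \ge 3$, $0 < \theta \le D$ and $\eps \in (0,1/3)$. If the event in \cref{thm:product} has probability at least $1/2$, then $n \ge c\, e^{c\theta^2} D^2 \log(1/\eps)$.
        \item[(b)] Let $d \ge 6$, $L \ge 2$ and $\eps \le (dL)^{-6}$. If a family of $2^n$ functions approximates each member of $\mathcal{F}_{d,L}$ up to error $\eps$ on the unit ball, then $n \ge c\, L d^2 \log(1/\eps)$.
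    \end{enumerate}
\end{theorem}

The quantity that is optimal in \cref{thm:layers} is the depth, which is also the number of pruning decisions.
The number of random weights is larger by a factor of order $d^2$, and we do not give an efficient way of finding $S$.

The closest non-commutative results we know of are the following.
In a finite group, logarithmically many uniform elements have subproducts covering the group \cite{BE82}.
In a compact group, a spectral gap gives approximations by words of length $\mathcal{O}(\log(1/\eps))$ in the generators \cite{HRC02}.
In our setting, each factor is close to the identity and can be used only once, in its given position, and the group carries no uniform distribution.
Even for sums of vectors, the bounds in \cite{Bec22} are at least quadratic in the dimension of the target space, whereas \cref{thm:product} is linear in it.

The argument presented here descends from the proof of Lueker's theorem in \cite{dC22}, which was modelled on the analysis of Rumour Spreading in \cite{DK17}.
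That proof reveals the variables one at a time and follows the volume of the set of reached targets.
The volume grows up to $1/2$, and its complement then shrinks.
This scheme makes no real use of commutativity, or even of linearity: it needs only that each step preserves a measure and moves a fair part of any set outside of itself.

We obtain the first property by letting the layers act on matrices, seen as small ellipsoids of inputs.
For the second, we weight the matrices by a density that satisfies a Gaussian isoperimetric inequality, and we show that steps from nearby points overlap.
This way of bounding a flow comes from the analysis of geometric random walks \cite{LS93}, and the gain from the better expansion of small sets is as in \cite{LK99, ALPW24}.
Using ReLU units in their linear range to carry data is also a familiar device \cite{HS17}.

\section{Our argument}

In this section we prove \cref{thm:product,thm:layers} together.
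We first show that $\mathcal{O}(\theta^{-1}D^2\log(1/\eta))$ layers can imitate any well-conditioned matrix, up to error $\eta$, on a small ball of inputs.
Chaining such imitations yields arbitrary matrices, and two of those placed around a single ReLU layer yield a layer of the target.

\subsection{Preliminaries}

Fix $D \ge 3$ and $0 < \eta \le \theta \le \theta_0$, where $\theta_0 \le 1/200$ is a sufficiently small universal constant.
The letters $c$ and $C$ denote positive universal constants that may change from line to line.
Before \cref{lem:flow}, they do not depend on $\theta_0$.
We write $\cB(x, r)$ for the closed Euclidean ball, and we set
$$
    \sigma = \theta D^{-3/2}, \qquad \delta = \frac{\theta_0}{D^3\log(1/\eta)}, \qquad k = K D^2 \log\frac{1}{\eta},
$$
where $K$ is a large universal constant, also independent of $\theta_0$.

We use two standard facts about an $N \times m$ Gaussian matrix with $N \ge m$ (see \cite{RV10}).
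The fourth moment of its norm is at most $CN^2$.
For each $p < 1$ there is $C_p$ such that, with probability at least $p$, all its singular values lie between $(\sqrt{N} - \sqrt{m-1})/C_p$ and $C_p\sqrt{N}$.

Both kinds of layer have the form
$$
    F(x) = (I + \sigma V B_x)\,x.
$$
For the \emph{linear layers} of \cref{thm:product}, $B_x = I$.
For ReLU layers, $B_x$ is obtained from $W/\sqrt{4D}$ by setting to zero the $j$-th row whenever the $j$-th row $w_j$ of $W$ has $\ip{w_j}{x} \le 0$.
We call the maps $F_S$ \emph{subnetworks}.
They satisfy $F_S(tx) = tF_S(x)$ for $t > 0$.

Let $G$ be the group of $D \times D$ matrices with positive determinant, and let $d\nu = (\det Z)^{-D} dZ$ be its Haar measure, which is invariant on both sides.
A layer defines a partial map $g$ on $G$ as follows.
Given $Z \in G$, let $H = \sigma V B_{Ze_1}$ and $Y = (I + H)Z$.
We set $g(Z) = Y$ provided that
\begin{equation}\label{eq:legal}
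    \norm{H} \le 1/2, \qquad B_{Ye_1} = B_{Ze_1}, \qquad B_{Zx} = B_{Ze_1} \text{ for all } x \in \cB(e_1, \delta),
\end{equation}
and leave $g(Z)$ undefined otherwise.
An event that mentions $g(Z)$ or $g^{-1}(Z)$ includes the requirement that this value be defined.

By the second condition, $Y$ determines $H$, so $g$ is injective.
On each of finitely many pieces, $g$ is a left multiplication.
Hence $g$ is a $\nu$-preserving bijection between two Borel subsets of $G$.
By the third condition,
\begin{equation}\label{eq:transport}
    F(Zx) = g(Z)\,x \qquad \text{for all } x \in \cB(e_1, \delta).
\end{equation}

Since $\nu$ is infinite, we measure progress with the probability measure $\mu$ given by
$$
    d\mu \propto e^{-U} d\nu, \qquad U(Z) = D\bigl(\norm{Z}_F^2 + \norm{Z^{-1}}_F^2\bigr).
$$
We also need the sets
\begin{align*}
    \cN &= \{I + E : \norm{E} \le \eta,\ \norm{Ee_1} \le \eta\delta\},\\
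    \cK &= \{Z \in G : \norm{Z} \le 4,\ \norm{Z^{-1}} \le 4\},\\
    \Omega &= \{Z \in G : U(Z) \le 6k\}.
\end{align*}
Given independent layers with partial maps $g_1, g_2, \dots$, the process we study is
\begin{equation}\label{eq:process}
    \cA_0 = \cN, \qquad \cA_{t+1} = \cA_t \cup g_{t+1}(\cA_t), \qquad v_t = \mu(\cA_t).
\end{equation}
As in \cite{dC22}, we call $v_t$ the volume.
The \emph{backward process} is defined in the same way, with $g_{t+1}^{-1}$ in place of $g_{t+1}$.

Our first lemma shows that the initial volume is not too small, and that little mass lies outside $\Omega$.

\begin{lemma}\label{lem:mass}
    For all $Z \in \cK$ it holds that $\mu(Z\cN) \ge e^{-k}$. Moreover, $\mu(G \setminus \Omega) \le e^{-2k}$.
\end{lemma}
\begin{proof}
Applying $\log x \le x^2/2$ to the singular values of $Z^{-1}$ gives $(\det Z)^{-D} \le \exp(D\norm{Z^{-1}}_F^2/2)$.
Therefore,
\begin{equation}\label{eq:partition}
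    \int e^{-U} d\nu \le \int e^{-U/2} d\nu \le \int e^{-D\norm{Z}_F^2/2}\, dZ \le (C/\sqrt{D})^{D^2}.
\end{equation}
The unit ball of the operator norm has Lebesgue measure at least $(c/\sqrt{D})^{D^2}$, because a Gaussian matrix divided by $C\sqrt{D}$ falls in it with probability at least $1/2$.

The set $\cN - I$ contains the ball of radius $\eta$ with its first column scaled by $\delta$, so $\nu(Z\cN) = \nu(\cN) \ge (c\eta/\sqrt{D})^{D^2}\delta^D$.
As $U \le CD^2$ on $Z\cN$, we get $\mu(Z\cN) \ge (c\eta)^{D^2}\delta^D$.
This is at least $e^{-k}$ for large $K$, since $\log(1/\delta) \le 2\log(1/\eta) + 3\log D$.

Integrating over $\norm{Z - I} \le 1/2$ shows in the same way that $\int e^{-U} d\nu \ge (c/\sqrt{D})^{D^2}$.
By \cref{eq:partition}, $\int e^{U/2} d\mu \le C^{D^2} \le e^k$, and the second claim follows from Markov's inequality.
\end{proof}

Next, we show that two separated sets must leave some mass between them.

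\begin{lemma}\label{lem:iso}
    Let $0 < r \le D^{-1/2}$, and let $\cS_1, \cS_2 \subseteq G$ be Borel sets with $\norm{Z'Z^{-1} - I}_F > r$ for all $Z \in \cS_1$ and $Z' \in \cS_2$.
    If $a = \min\{\mu(\cS_1), \mu(\cS_2)\} > 0$, then
    $$
        \mu\bigl(G \setminus (\cS_1 \cup \cS_2)\bigr) \ge c\, r\sqrt{D}\; a\sqrt{\log(1/a)}.
    $$
\end{lemma}
\begin{proof}
We use the following theorem from \cite{BL96}, where $\Phi$ is the standard normal distribution function.
Let a complete connected Riemannian manifold carry a probability measure with density proportional to $e^{-U}$, where $\operatorname{Ric} + \operatorname{Hess} U \ge R > 0$.
Then the open $s$-neighbourhood of a set of measure $a$ has measure at least $\Phi(\Phi^{-1}(a) + s\sqrt{R})$.

Write $Z = QT$, with $Q \in SO(D)$ and $T$ upper triangular with positive diagonal, and let $P = Z^\top Z = T^\top T$.
The map $Z \mapsto (Q, P)$ identifies $G$ with the product of $SO(D)$ and the cone of positive definite matrices.
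We give the factors the metrics $\norm{dQ}_F$ and $\norm{P^{-1/2}\, dP\, P^{-1/2}}_F$.
The measure $\nu$ is proportional to the product of their Riemannian volumes: left invariance makes $Q$ uniform given $P$, and right invariance makes the marginal of $P$ invariant under congruences.

The Ricci curvature of $SO(D)$ is $(D-2)/4 \ge D/12$ \cite[Appendix F]{AGZ10}.
The cone is a symmetric space, whose sectional curvature at $I$ on an orthonormal pair $X, Y$ is $-\frac14\norm{XY - YX}_F^2$ \cite{Hel78}.
Thus its Ricci curvature in a unit direction with eigenvalues $x_i$ is $-\frac14\sum_{i<j}(x_i - x_j)^2 \ge -D/4$.
Its unit-speed geodesics are $P^{1/2}e^{tX}P^{1/2}$, with $X$ symmetric and $\norm{X}_F = 1$.
At $t = 0$, the second derivative of $U = D\tr(P + P^{-1})$ along such a geodesic is $D\tr((P + P^{-1})X^2) \ge 2D$.
Hence the theorem applies to $\mu$ with $R = D/12$.

We now compare the two notions of distance.
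Along a curve, $N = \dot{T}T^{-1}$ is upper triangular, so the speed of $P$ is $\norm{N + N^\top}_F \ge \norm{N}_F$.
Since $\dot{Z}Z^{-1} = \dot{Q}Q^\top + QNQ^\top$, the norm $\norm{\dot{Z}Z^{-1}}_F$ is at most $\sqrt{2}$ times the speed of the curve.
By Gr\"onwall's inequality, points $Z, Z'$ at distance at most $r/3$ satisfy $\norm{Z'Z^{-1} - I}_F \le e^{\sqrt{2}r/3} - 1 \le r$.

Consequently, the $r/3$-neighbourhood of the lighter of our two sets misses the other.
With $x = \Phi^{-1}(a) \le 0$ and $s = (r/3)\sqrt{D/12} \le 1$, the mass in question is at least $\Phi(x + s) - \Phi(x) \ge e^{-1/2} s\, \Phi'(x)$.
We conclude with the standard estimate $\Phi'(\Phi^{-1}(a)) \ge c\,a\sqrt{\log(1/a)}$ for $a \le 1/2$.
\end{proof}

\subsubsection{Expected behaviour}

The next lemma is where the scale $D^{-3/2}$ enters.
At this scale, a step is hard to tell from its inverse, and its fluctuations outweigh its drift towards ill-conditioned matrices.

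\begin{lemma}\label{lem:step}
    Let $M \ge 1$ be a constant, and let $H \in \R^{D \times D}$ have independent rows of law $N(0, \sigma^2\Sigma)$, where the eigenvalues of $\Sigma$ lie in $[M^{-2}, M^2]$.
    If $\theta_0$ is small enough in terms of $M$, then the following hold, with $C_1$ depending only on $M$.
    \begin{enumerate}
        \item[(a)] $\Pr[\norm{H} \le C_1\theta/D] \ge 0.999$.
        \item[(b)] If $\norm{E}_F \le \theta_0\sigma$, then the laws of $(I+H)(I+E)$ and of $(I+H)^{-1}$ are each within total variation distance $0.01$ of the law of $I+H$.
        \item[(c)] For all $Z \in G$, $\Pr[U((I+H)Z) \le U(Z) + 1] \ge 0.4$.
    \end{enumerate}
\end{lemma}
\begin{proof}
In this proof, constants may depend on $M$.
Part (a) holds because $\sigma\sqrt{D} = \theta/D$.

For (b), the matrices $E + H(I+E)$ and $H$ both have independent normal rows.
By the formula for the relative entropy of normal laws, that of the first with respect to the second is at most $C(\sigma^{-2} + D)\norm{E}_F^2 \le C\theta_0^2$.
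Pinsker's inequality gives the first claim.

For the second, the map $J(H) = (I+H)^{-1} - I$ is an involution with Jacobian $|\det(I+H)|^{-2D}$.
The density of $H$ is $\varphi(H) \propto \exp(-\tr(H\Sigma^{-1}H^\top)/(2\sigma^2))$.
The distance we seek is therefore $\E\,(1 - e^{\Lambda})_+$, where
$$
    \Lambda = \log\frac{\varphi(J(H))}{\varphi(H)} - 2D\log|\det(I+H)|.
$$
On the event in (a), we have $J(H) = -H + H^2 + \mathcal{O}(\norm{H}^3)$, and so
$$
    \Lambda = \sigma^{-2}\tr(H^2\Sigma^{-1}H^\top) - 2D\tr H + \mathcal{O}\bigl(\sigma^{-2}D\norm{H}^4 + D^2\norm{H}^2\bigr).
$$
The error term is $\mathcal{O}(\theta^2)$.
The other two terms are odd in $H$, so they have mean zero.
The gradient of the first has Frobenius norm at most $C\sigma^{-2}\sqrt{D}\norm{H}^2$.
By the Gaussian Poincar\'e inequality, its variance is at most $C\sigma^{-2}D\E\norm{H}^4 \le C\sigma^2D^3 = C\theta^2$.
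The variance of the second is also at most $C\sigma^2D^3$.
By Chebyshev's inequality, $|\Lambda| \le C\theta$ with probability at least $0.995$, and the distance is at most $0.005 + C\theta$.

For (c), let $S = ZZ^\top$.
On the event in (a), expanding both Frobenius norms gives
\begin{equation}\label{eq:drift}
    U((I+H)Z) - U(Z) \le 2D\tr\bigl(H(S - S^{-1})\bigr) + C\theta^2\, U(Z)/D^2.
\end{equation}
Put $u = U(Z)/D^2 - 2 \ge 0$.
Each eigenvalue $s$ of $S$ satisfies $|s - 1/s| \ge s + 1/s - 2$, so Cauchy--Schwarz gives $\norm{S - S^{-1}}_F \ge \sqrt{D}\,u$.
The first term on the right of \cref{eq:drift} is thus a centred normal variable with standard deviation at least $c\theta u$.
With probability at least $0.46$, it is at most $-c\theta u/10$.
In that case the right-hand side is at most $-c\theta u/10 + C\theta^2(u+2)$, which is below $1$ for small $\theta_0$.
\end{proof}

It follows that, from two nearby points, a forward step and a backward step cannot both stay on their own sides of a cut.
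For a Borel set $\cA \subseteq G$, define
\begin{align*}
    p^+_{\cA}(Z) &= \Pr\bigl[g(Z) \notin \cA,\ U(g(Z)) \le U(Z) + 1\bigr],\\
    p^-_{\cA}(Z) &= \Pr\bigl[g^{-1}(Z) \in \cA,\ U(g^{-1}(Z)) \le U(Z) + 1\bigr].
\end{align*}

\begin{lemma}\label{lem:overlap}
    If $Z, Z' \in \Omega$ and $\norm{Z'Z^{-1} - I}_F \le \theta_0\sigma$, then $p^+_{\cA}(Z) + p^-_{\cA}(Z') \ge 0.1$.
\end{lemma}
\begin{proof}
Let $B = B_{Ze_1}$, $H = \sigma VB$, $Y = (I+H)Z$ and $Y' = (I+H)^{-1}Z'$.
Let $\mathcal{E}$ be the event that the eigenvalues of $B^\top B$ lie in $[M^{-2}, M^2]$.
For a suitable universal $M$, we have $\Pr[\mathcal{E}] \ge 0.4$.
This is trivial for linear layers.
For ReLU layers, the sign of $\ip{w_j}{Ze_1}$ is independent of $w_jw_j^\top$.
Given that $N$ rows are kept, $4D\,B^\top B$ is therefore distributed as the Gram matrix of an $N \times D$ Gaussian matrix, and $N \ge 2D$ with probability at least $1/2$.

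On $\mathcal{E}$, and conditionally on $W$ in the ReLU case, \cref{lem:step} applies to $H$.
Let $\cS$ be the set of matrices at which $U$ is at most $\min\{U(Z), U(Z')\} + 1$.
Applying (c) to the point with the smaller value of $U$, and then (b), shows that $Y \in \cS$ with conditional probability at least $0.39$.
By (b), the laws of $Y$ and $Y'$ are within distance $0.02$.
Hence the conditional probabilities of $Y \in \cS \setminus \cA$ and of $Y' \in \cS \cap \cA$ add up to at least $0.37$.

Let $\mathcal{E}'$ be the event that $\mathcal{E}$ holds and $\norm{H} \le C_1\theta/D$.
It remains to prove that
\begin{equation}\label{eq:illegal}
    \Pr\bigl[\mathcal{E}' \text{ holds, but not both } g(Z) = Y \text{ and } g(Y') = Z'\bigr] \le 0.01,
\end{equation}
since then $p^+_{\cA}(Z) + p^-_{\cA}(Z') \ge 0.4\,(0.37 - 0.002) - 0.02 > 0.1$.

For linear layers there is nothing to prove.
For ReLU layers, let $u_j = w_j/\norm{w_j}$, and let $y$ range over the two unit vectors in the directions of $Ze_1$ and $Z'e_1$.
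Matrices in $\Omega$ have condition number at most $U/(2D) \le 3k/D$.
Suppose that $\mathcal{E}'$ holds and that, for all $j$ and both $y$,
\begin{equation}\label{eq:margin}
    |\ip{u_j}{y}| > |\ip{u_j}{Hy}| + t, \qquad \text{where } t = \theta_0\sigma + 2(C_1\theta/D)^2 + 6\delta k/D.
\end{equation}
Then $\ip{w_j}{\cdot}$ has one and the same sign at $Ze_1$, $Z'e_1$ and $Ye_1$, and at $Zx$ and $Y'x$ for all $x \in \cB(e_1, \delta)$.
Indeed, the first term of $t$ covers the passage from $Z$ to $Z'$.
The second covers the remainder in $(I+H)^{-1} = I - H + H^2(I+H)^{-1}$, and the third covers the passage from $e_1$ to $x$.
Thus \cref{eq:legal} holds for both $Z$ and $Y'$.

Given $W$, the variable $\ip{u_j}{Hy}$ is centred normal, with standard deviation at most $M\sigma$ on $\mathcal{E}$.
The variable $\ip{u_j}{y}$ has density at most $\sqrt{D}$.
So the probability that $\mathcal{E}$ holds and one of the $8D$ inequalities in \cref{eq:margin} fails is at most $CD^{3/2}(M\sigma + t) \le C\theta_0$.
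This proves \cref{eq:illegal}.
\end{proof}

We can now bound the expected growth.
Let $q = d\mu/d\nu$, and define the \emph{flow} out of $\cA$ as
$$
    \Gamma(\cA) = \int_{\{Z \in \cA\, :\, g(Z) \notin \cA\}} \min\{q(Z), q(g(Z))\}\, d\nu(Z).
$$
Because $g$ preserves $\nu$,
\begin{equation}\label{eq:flow-upper}
    \Gamma(\cA) \le \mu(\cA) \qquad \text{and} \qquad \Gamma(\cA) \le \mu(g(\cA) \setminus \cA) \le 1 - \mu(\cA).
\end{equation}
Finally, let $\lambda(\ell) = \min\{1, \sqrt{\ell}/D\}$.

\begin{lemma}\label{lem:flow}
    If $a = \min\{\mu(\cA), 1 - \mu(\cA)\} \ge e^{-k}$, then
    $$
        \E\,\Gamma(\cA) \ge c\,\theta\, a\, \lambda\bigl(\log(1/a)\bigr).
    $$
\end{lemma}
\begin{proof}
Integrating over the starting point, or over the end point, of a step gives
$$
    \E\,\Gamma(\cA) \ge \frac1e\int_{\cA} p^+_{\cA}\, d\mu \qquad \text{and} \qquad \E\,\Gamma(\cA) \ge \frac1e\int_{G \setminus \cA} p^-_{\cA}\, d\mu.
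$$
Let $\cS_1$ be the set of points of $\Omega \cap \cA$ with $p^+_{\cA} < 1/20$, and $\cS_2$ the set of points of $\Omega \setminus \cA$ with $p^-_{\cA} < 1/20$.
Averaging the two bounds and using \cref{lem:mass}, we get
$$
    \E\,\Gamma(\cA) \ge \frac{1}{40e}\Bigl[\mu\bigl(G \setminus (\cS_1 \cup \cS_2)\bigr) - e^{-2k}\Bigr].
$$
If one of $\cS_1, \cS_2$ has measure below $a/2$, the measure in the brackets is at least $a/2$.
Otherwise, the smaller of their measures lies in $[a/2, a]$, and \cref{lem:overlap} lets us apply \cref{lem:iso} with $r = \theta_0\sigma$.
In both cases, the measure in the brackets is at least $c\,\theta_0\theta\, a\,\lambda(\log(1/a))$, with $c$ independent of $\theta_0$.
This quantity is at least $c\eta^2e^{-k}/(2D)$, which exceeds $2e^{-2k}$ for large $K$.
The claim follows by absorbing $\theta_0$ into the constant.
\end{proof}

The flow out of $\cA$ under $g^{-1}$ equals the flow out of $G \setminus \cA$ under $g$.
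Hence \cref{eq:flow-upper,lem:flow}, and with them the next two subsections, apply equally to the backward process.

\subsection{Bringing the volume up to 1/2}

The growth rate in \cref{lem:flow} deteriorates to order $\theta/D$ as the volume nears $1/2$, but the slow stretch is short.
We account for this by measuring progress with
$$
    \Psi(\ell) = \int_0^\ell \frac{dx}{\lambda(x)}, \qquad \text{which satisfies } \Psi(k) \le k + 2D\sqrt{k} \le 3k.
$$
Let $\tau_1 = \min\{t \ge 0 : v_t > 1/2\}$.

\begin{lemma}\label{lem:tau1}
    If $t \ge Ck/\theta$, then $\Pr[\tau_1 > t] \le \eta/4$.
\end{lemma}
\begin{proof}
Let $\ell_i = \log(1/v_i)$, so that $\ell_0 \le k$ by \cref{lem:mass}.
For $i < \tau_1$, let $\xi_i$ be the flow out of $\cA_i$ under $g_{i+1}$, divided by $v_i$, and let $\zeta_i = \xi_i/(2\lambda(\ell_i))$.
By \cref{eq:flow-upper}, $\xi_i \in [0,1]$ and $\ell_{i+1} \le \ell_i - \log(1 + \xi_i) \le \ell_i - \xi_i/2$.
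As $\lambda$ is non-decreasing, $\Psi(\ell_i) - \Psi(\ell_{i+1}) \ge \zeta_i$.
Thus $\tau_1 > t$ implies $\sum_{i<t}\zeta_i \le 3k$.

On the other hand, $0 \le \zeta_i \le D$ because $\ell_i \ge \log 2$, and \cref{lem:flow} shows that $\zeta_i$ has mean at least $c\theta$ given the first $i$ layers.
Since $e^{-x} \le 1 - x/2$ on $[0,1]$, the conditional mean of $e^{-\zeta_i/D}$ is at most $e^{-c\theta/(2D)}$.
Multiplying these bounds and applying Markov's inequality, we obtain
$$
    \Pr[\tau_1 > t] \le \exp\Bigl(\frac{3k}{D} - \frac{c\theta t}{2D}\Bigr) \le e^{-k/D} \le \frac{\eta}{4}. \qedhere
$$
\end{proof}

\subsection{Bringing the volume beyond 1/2}

From time $\tau_1$ onwards we follow the complement.
Let $\bar{v}_t = 1 - v_{\tau_1 + t}$ and $\tau_2 = \min\{t \ge 0 : \bar{v}_t < e^{-k}\}$.

\begin{lemma}\label{lem:tau2}
    If $t \ge Ck/\theta$, then $\Pr[\tau_2 > t] \le \eta/4$.
\end{lemma}
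\begin{proof}
For $i < \tau_2$, let $\ell_i = \log(1/\bar{v}_i)$, let $\xi_i$ be the flow out of $\cA_{\tau_1 + i}$ divided by $\bar{v}_i$, and let $\zeta_i = \xi_i/(2\lambda(\ell_i))$.
By \cref{eq:flow-upper}, $\xi_i \in [0,1]$ and $\ell_{i+1} \ge \ell_i + \xi_i$.
Since $\lambda(\ell + 1) \le 2\lambda(\ell)$ for $\ell \ge \log 2$, we have $\Psi(\ell_{i+1}) - \Psi(\ell_i) \ge \zeta_i$.
Hence $\tau_2 > t$ implies $\sum_{i<t}\zeta_i \le \Psi(k) \le 3k$, and we finish as in \cref{lem:tau1}.
\end{proof}

\subsection{Putting everything together}

We first translate the growth of the volume into a statement about subnetworks.
Call a sequence of layers \emph{$\eta$-universal} if, for all $T \in \cK$ and all unit vectors $x$, some subnetwork coincides on $\cB(x, \delta/8)$ with a matrix $T(I + E)$, where $\norm{E} \le 5\eta$.

\begin{lemma}\label{lem:local}
    A sequence of at least $C\theta^{-1}D^2\log(1/\eta)$ independent layers is $\eta$-universal with probability at least $1 - \eta$.
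\end{lemma}
\begin{proof}
Run the process of \cref{eq:process} on the second half of the layers, and the backward process on the first half, taken in reverse order.
By \cref{lem:tau1,lem:tau2}, with probability at least $1 - \eta$ both final sets have complements of measure less than $e^{-k}$.
By \cref{lem:mass}, both then meet $Z\cN$ for every $Z \in \cK$.

Given $T$ and $x$, pick $Q \in SO(D)$ with $Qe_1 = x$.
We obtain $X_1, \dots, X_4 \in \cN$ such that the partial maps of some layers of the first half take $QX_1$ to $X_2$, and those of some layers of the second half take $X_3$ to $TQX_4$.
By \cref{eq:transport}, the first subnetwork acts as $X_2X_1^{-1}Q^{-1}$ on $QX_1\cB(e_1, \delta)$, and the second acts as $TQX_4X_3^{-1}$ on $X_3\cB(e_1, \delta)$.

For $X \in \cN$ we have $\norm{X^{\pm1}y - e_1} \le 2\eta\delta + (1 + 2\eta)\norm{y - e_1}$.
So $X^{\pm 1}$ maps $\cB(e_1, r)$ into $\cB(e_1, 2r)$ whenever $r \ge \delta/8$.
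Applying this to $X_1^{-1}$, $X_2$ and $X_3^{-1}$ in turn shows that inputs from $\cB(x, \delta/8)$ stay in the two domains above.
On those inputs, the composition equals $TQX_4X_3^{-1}X_2X_1^{-1}Q^{-1} = T(I+E)$, with $\norm{E} \le (1+\eta)^2(1-\eta)^{-2} - 1 \le 5\eta$.
\end{proof}

A singular target is approximately a product of logarithmically many well-conditioned factors.
Imitating each of them to full precision would cost a second logarithm.
We avoid this by imitating them coarsely and letting each one undo the error of its predecessor.

\begin{lemma}\label{lem:global}
    Let $\kappa \ge 1$, $\eps \in (0, 1/3)$, and $r = c/\bigl(\kappa^2D^3\log(\kappa/(\theta\eps))\bigr)$.
    With probability at least $1 - \eps$, a sequence of at least $C\theta^{-1}\log(1/\theta)\,D^2\log(\kappa/\eps)$ independent layers has the following property.
    For all $T$ with $\det T \ge 0$ and $\norm{T} \le \kappa$, and all unit vectors $x$ with $\norm{Tx} \ge 1/2$, some subnetwork coincides on $\cB(x, r)$ with a matrix $M$ such that $\norm{M - T} \le \eps$.
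    For linear layers, the condition on $\norm{Tx}$ is not needed.
\end{lemma}
\begin{proof}
Let $s = \lceil\log_2(2\kappa/\eps)\rceil$.
Split the layers into $2s$ segments long enough for \cref{lem:local} with $\eta = \theta$, followed by one segment long enough for $\eta = \theta\eps/\kappa$.
Except with probability $(4\theta)^s + \theta\eps/\kappa \le \eps$, the last segment and at least $s$ of the others are universal for their respective values of $\eta$.
We use these and delete the rest.

Raise to $\eps/2$ the singular values of $T$ that are below $\eps/2$.
Since $\det T \ge 0$, this can be done so that the new matrix $T'$ has positive determinant.
By the polar decomposition, $T' = OP^s$, where $O \in SO(D)$ and $P$ is symmetric with eigenvalues in $[1/2, 2]$.

We construct matrices $M_i = N_iP^i$ with $\norm{N_i - I} \le 1/2$, starting from $M_0 = I$.
For $i < s$, use the next segment with the target $PN_i^{-1} \in \cK$ and the unit vector in the direction of $M_ix$.
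This gives
$$
    M_{i+1} = PN_i^{-1}(I + E)M_i = N_{i+1}P^{i+1}, \qquad N_{i+1} = I + PN_i^{-1}EN_iP^{-1},
$$
so $\norm{N_{i+1} - I} \le 12 \cdot 5\theta \le 1/2$.
Using the last segment in the same way, with the target $ON_s^{-1}$, gives $M = O(I + N_s^{-1}EN_s)P^s$ with $\norm{E} \le 5\theta\eps/\kappa$.
Hence $\norm{M - T'} \le 15\theta\eps$ and $\norm{M - T} \le \eps$.
This settles the case of linear layers.

For ReLU layers, we must check that the inputs stay where the subnetworks are linear.
Let $x'$ be the projection of $x$ on the eigenspaces of $P^s$ with eigenvalue at least $1/4$.
Then $1/2 \le \norm{P^sx} \le \kappa\norm{x'} + 1/4$.
So, for all $i \le s$,
$$
    \norm{M_ix} \ge \frac{\norm{x'}}{8} \ge \frac{1}{32\kappa} \qquad \text{and} \qquad \norm{M_i} \le \frac{3\kappa}{2}.
$$
Therefore $M_i$ maps $\cB(x, r)$ into $\cB(M_ix,\, 48\kappa^2r\norm{M_ix})$.
By homogeneity, it suffices that $48\kappa^2r \le \delta/8$ for both values of $\eta$, which holds by the choice of $r$.
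\end{proof}

\Cref{thm:product} is the case $\kappa = 1$ for linear layers.
For \cref{thm:layers}, we also need layers whose non-linearity we can use.
From now on $D = 2d+1$, and $\kappa_0 = (D/\theta)^C$ for a large enough $C$.
Call a ReLU layer $F$ \emph{usable} if it is $2$-Lipschitz and there exist a unit vector $z$, a matrix $R \in \R^{D \times d}$ and an invertible $\Xi \in \R^{D \times D}$ such that $\norm{F(z)} \ge 1/2$, $\norm{R} \le \kappa_0$, $\norm{\Xi^{-1}} \le \kappa_0$, and
\begin{equation}\label{eq:usable}
    F(tz + Ry) = \Xi\,(t, \relu(y), y) \qquad \text{whenever } \norm{y} \le t/\kappa_0.
\end{equation}

\begin{lemma}\label{lem:usable}
    A ReLU layer is usable with probability at least $1/2$.
\end{lemma}
\begin{proof}
Let $W_1$ and $V_1$ consist of the first $d$ rows of $W$ and the first $d$ columns of $V$.
Let $z$ be a unit vector in the kernel of $W_1$, chosen as a function of $W_1$, and let $R$ be the pseudoinverse of $W_1$.
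Thus $W_1R = I$ and $R^\top z = 0$.
Put $T_0 = I + \sigma VB_z$, which does not involve $V_1$.
As long as no other neuron changes sign between $z$ and $tz + Ry$, the identity in \cref{eq:usable} holds with
$$
    \Xi = \bigl[\, T_0z \quad \sigma V_1/\sqrt{4D} \quad T_0R \,\bigr].
$$
For suitable constants, each of the following events has probability at least $0.9$.
\begin{itemize}
    \item Both $\norm{V}$ and $\norm{W}$ are at most $C\sqrt{D}$. Then $F$ is $2$-Lipschitz and $\norm{T_0 - I} \le 1/2$.
    \item The singular values of $W_1$ are at least $c\sqrt{D}$. With the first event, those of $[\,T_0z \ \ T_0R\,]$ then lie in $[c/\sqrt{D}, C]$.
    \item For all $j > d$, we have $|\ip{w_j}{z}| \ge cD^{-3/2}\norm{w_j}$. This rules out sign changes when $\norm{y} \le t/\kappa_0$.
    \item The projection of $V_1$ on the orthogonal complement of the range of $[\,T_0z \ \ T_0R\,]$ has singular values at least $c/\sqrt{d}$. Here we use that this projection is a $d \times d$ Gaussian matrix.
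\end{itemize}
When all four hold, reordering the columns of $\Xi$ and changing orthonormal basis makes it block triangular.
Its blocks have norm at most $C$, and the inverses of its diagonal blocks have norm at most $CD^3/\theta$.
Hence $\norm{\Xi^{-1}} \le \kappa_0$.
\end{proof}

\begin{proof}[Proof of \cref{thm:layers}]
Let $\kappa = 3\kappa_0$ and $\eps' = \rho\eps/(20L\kappa)$.
By a \emph{segment} we now mean a sequence of layers long enough for \cref{lem:global} with parameters $\kappa$ and $\eps'$, and we let $r$ be the radius in that lemma.
Up to a factor $\log(1/\rho)$, the quantity $\kappa L/r$ is at most a fixed power of $dL\log(1/\eps)/\theta$.
So, for large $C'$,
\begin{equation}\label{eq:rho}
    4\kappa(L+4)\rho \le r.
\end{equation}

Split the layers into $L - 1$ stages followed by a final segment.
Each stage consists of a segment, then $\lceil\log_2(2L/\eps)\rceil$ single layers, and then another segment.
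Since $\log(\kappa/\eps') = \mathcal{O}(\log(dL/(\theta\eps)))$, the hypothesis on $n$ provides enough layers.
With probability at least $1 - 2L\eps' - \eps/2 \ge 1 - \eps$, every segment has the property in \cref{lem:global}, and every stage has a usable layer among its single ones.
This event does not depend on the target, and we assume that it holds.

Fix $f \in \mathcal{F}_{d,L}$.
In stage $l$, take a usable layer $F$, with its $z$, $R$ and $\Xi$, and define the linear maps
$$
    T_1(t, y, y') = tz + R(A_ly + t\rho b_l), \qquad T_2 = \Pi\,\Xi^{-1},
$$
where $\Pi$ sets the last $d$ coordinates to zero.
Both are singular and have norm at most $\kappa$.
Moreover, $\norm{T_1e_1} \ge 1/2$, and $T_2F(z) = e_1$ with $1/2 \le \norm{F(z)} \le 2$.
By \cref{lem:global} and homogeneity, the two segments contain subnetworks that coincide with matrices $M_1$ on $\cB(e_1, r)$ and $M_2$ on $\cB(F(z), r/2)$, where $\norm{M_i - T_i} \le \eps'$.
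We keep these subnetworks and $F$.

Let $X = (t, y, y') \in \cB(e_1, (L+2)\rho)$.
Then $\norm{T_1X - z} \le \kappa(L+3)\rho$, and so $\norm{F(M_1X) - F(z)} \le 2\kappa(L+4)\rho$.
By \cref{eq:rho}, both subnetworks are evaluated where they are linear, and the stage outputs $M_2F(M_1X)$.
This is within $3\eps' + 4\kappa\eps' \le 7\kappa\eps'$ of
$$
    T_2F(T_1X) = \bigl(t,\ \relu(A_ly + t\rho b_l),\ 0\bigr) =: \Theta_l(X),
$$
where we used \cref{eq:usable}.
In the final segment, \cref{lem:global} gives the same accuracy for the singular linear map $\Theta_L(t, y, y') = (t, A_Ly + t\rho b_L, 0)$.

Each $\Theta_l$ is $(1+\rho)$-Lipschitz and sends $(1, \rho a_{l-1}, 0)$ to $(1, \rho a_l, 0)$, and $\norm{a_l} \le l + 1$ when $\norm{x} \le 1$.
By induction on $l$, the state after $l$ of these steps differs from $(1, \rho a_l, 0)$ by at most $7\kappa\eps'\, l\,(1+\rho)^L \le \rho\eps$.
In particular, it stays in $\cB(e_1, (L+2)\rho)$, as the induction requires.
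The case $l = L$ is the claim.
\end{proof}

\section{Lower bounds}

In this section we prove \cref{thm:lower}.
Part (a) refines the count of $2^n$ subsets by observing that, for large $\theta$, very few subproducts have bounded norm.

\begin{proof}[Proof of \cref{thm:lower}(a)]
Let $m = \lfloor D/2\rfloor$ and $s = (D - m - 1)/2$.
For $Y \in \R^{D \times m}$ of full rank, let $h(Y) = \det(Y^\top Y)^{-s/2}$.
Fix $Y_0$ with orthonormal columns, and let $\beta = \E\,h(F_1Y_0)$.
We claim that $\beta \le 2e^{-c\theta^2}$.

The function $\frac12\log\det(Y^\top Y)$ has gradient $Y(Y^\top Y)^{-1}$, whose squared Frobenius norm is $\gamma(Y) = \tr((Y^\top Y)^{-1})$.
Its Laplacian is $(D - m - 1)\gamma(Y)$.
It follows that $\Delta h = -s^2\gamma h$ and $\Delta(h^2) = 0$.

Let $Y_t$ be a standard Brownian motion started at $Y_0$, so that $Y_{\sigma^2}$ is distributed as $F_1Y_0$, where $\sigma = \theta D^{-3/2}$.
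By It\^o's formula, both $h(Y_t)^2$ and $h(Y_t)\exp(\frac{s^2}{2}\int_0^t\gamma(Y_u)\,du)$ are non-negative local martingales.
In particular, $Y_t$ keeps full rank, and both have mean at most $1$.

By Doob's inequality, except with probability $e^{-2D^2}$ we have $\norm{Y_t - Y_0}_F \le C\sigma\sqrt{Dm} \le C\sqrt{m}$ for all $t \le \sigma^2$.
In that case, $\gamma(Y_t) \ge m^2/\norm{Y_t}_F^2 \ge cm$ throughout.
Using Cauchy--Schwarz on the exceptional event, we get $\beta \le \exp(-cs^2m\sigma^2) + e^{-D^2} \le 2e^{-c\theta^2}$.

The law of $F_1$ is invariant under orthogonal conjugation, so $\E\,h(F_1Y) = \beta\, h(Y)$ for all $Y$ of full rank.
Hence $\E\,h(F_SY_0) = \beta^{|S|}$.
If $\norm{F_S} \le 2$, then $h(F_SY_0) \ge 2^{-D^2}$.
The expected number of such $S$ is therefore at most $2^{D^2}(1 + \beta)^n$.

The targets fill half of the unit ball of the operator norm.
By comparing volumes, the event in \cref{thm:product} requires at least $\eps^{-D^2}/2$ such subsets.
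Markov's inequality now gives $1/2 \le 2(2\eps)^{D^2}e^{n\beta}$, whence $n\beta \ge cD^2\log(1/\eps)$.
\end{proof}

\begin{proof}[Proof of \cref{thm:lower}(b)]
Let $m = \lfloor d/3\rfloor$, and use $3m$ coordinates as three registers $(x, u, y)$, with inputs of the form $(x, 0, 0)$ and $x \ge 0$.
Given $\tilde{A}_l$ and $\tilde{b}_l$ of norm at most $1$, let layer $l$ apply the affine map
$$
    (x, u, y) \mapsto \bigl(x,\ (\tilde{A}_lx + \tilde{b}_l)/L,\ y + u/L\bigr).
$$
Its linear part has norm at most $1 + 1/L$.
Dividing the linear parts by $1 + 1/L$, and the $l$-th bias by $(1 + 1/L)^l$, yields a member of $\mathcal{F}_{d,L}$ whose third output register is
$$
    (1 + 1/L)^{-L}\, L^{-2}\sum_{l=1}^{L-1}\relu(\tilde{A}_lx + \tilde{b}_l).
$$
Let the $i$-th coordinate of $\tilde{A}_lx + \tilde{b}_l$ be $\frac1m\bigl(x_1 - \frac{l}{2L} + \sum_{j=2}^m\omega_{lij}x_j\bigr)$.
The parameters $\omega_{lij}$ range over a grid of spacing $13L^2m\eps$ in $[-\frac{1}{2L}, \frac{1}{2L}]$.

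Take two different choices of parameters, and let them differ at $(l, i, j)$, with $l \le L-1$ minimal.
At the input $x = \frac{2l+1}{4L}e_1 + \frac12e_j$, the pre-activations are non-negative for the terms up to $l$, and non-positive for the later ones.
The two $i$-th outputs thus differ by at least $13L^2m\eps/(2eL^2m) > 2\eps$, and no single function approximates both networks.
As $\eps \le (dL)^{-6}$, the grid has at least $1/(13L^3m\eps) \ge \eps^{-1/2}$ points.
We conclude that $n \ge \frac12(L-1)\,m(m-1)\log_2(1/\eps)$.
\end{proof}

\end{document}
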